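# A Short Proof of the Limit Theory for Focused Weighted-Average Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the limiting distribution of the focused weighted-average least squares estimator of Yin (2026). The estimator is built from two statistics, and these are the coefficient estimates of one regression with two orthogonal blocks. Their joint limit can be read off that regression, and it settles all weight vectors at once. The asymptotic mean squared error (AMSE) follows without block multiplication, and three terms of the original formula are corrected. The plug-in criterion then reduces to one square plus a linear function. Consequently, the focused estimator with data-driven weights has a limiting distribution even when the optimal weights are not unique.

**Keywords:** Model averaging, Local-to-zero asymptotics, Orthogonal regression, Plug-in weights

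## 1 Introduction

A regression usually contains a few variables whose effects matter and a longer list of doubtful controls. Leaving out a control risks bias, while keeping it costs precision. Focused model averaging resolves this conflict by weighting the candidate models according to how well they estimate one quantity of interest. The approach goes back to Claeskens and Hjort (2003) and Hjort and Claeskens (2003). Liu (2015) developed it for least squares, and Claeskens and Hjort (2026) review the field.

With $k_2$ controls there are $2^{k_2}$ candidate models. Weighted-average least squares (WALS) avoids enumerating them by orthogonalizing the controls (Magnus et al. 2010; De Luca et al. 2018). Yin (2026) combined this device with a focused risk criterion. The main result of that paper is the local-to-zero limiting distribution of the estimator, given in its Theorem 1 for the coefficients and in its Theorem 2 for a smooth function of them. Its Theorem 3 treats estimated weights. The first two theorems and the AMSE are derived by expanding the estimator and its variance in partitioned matrices. For the third, the reader is referred to the argmax continuous mapping theorem, as used by Lu (2015).

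Our argument builds on the classical partialling-out device of Frisch and Waugh (1933) and Lovell (1963), which also underlies Magnus and Durbin (1999). We apply it to the model rather than expanding the estimator. In the rewritten model, the bias terms of the theorem are regression coefficients and the random terms are least squares errors. The weights play no part until the limit has been taken.

The paper makes two contributions. First, it proves Theorems 1 and 2 of Yin (2026), under the same assumptions, in one paragraph each. Second, it gives a complete elementary proof of Theorem 3 and removes the need for a unique minimizer from the conclusion about the focused parameter.

Sections 2 and 3 set out the model and the estimator. Section 4 states the results and compares the argument with earlier ones, and Section 5 concludes. The theorems are proved in Appendix A. Appendix B, which those proofs do not use, determines when the limiting weights are unique.

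## 2 Model Specification

Consider $N$ observations from the regression

$$
y=X_1\beta_1+X_2\beta_2+\epsilon. \tag{1}
$$

The $k_1$ columns of $X_1$ are the core regressors and the $k_2$ columns of $X_2$ are the auxiliary regressors. Both dimensions are fixed. Write $X=[X_1\;\;X_2]$ and

$$
\hat Q=\frac{X^\top X}{N},\qquad R_N=\frac{X^\top\epsilon}{\sqrt N},\qquad M_1=I-X_1(X_1^\top X_1)^{-1}X_1^\top .
$$

Subscripts on square matrices of order $k_1+k_2$ refer to this partition, and $H^\top=[I_{k_1}\;\;0]$ extracts the first block of a vector.

The focused parameter is $\mu(\beta_1)$, where $\mu:\mathbb R^{k_1}\to\mathbb R$ is continuously differentiable. Its gradient at $\beta_1$ is denoted by $D$.

## 3 The Averaging Estimator

Let $\hat S=X_2^\top M_1X_2/N$, and let $\hat\Lambda$ be the diagonal matrix with entries $\hat S_{jj}^{-1/2}$. Using the symmetric square root, define

$$
\hat P=\hat\Lambda\hat S\hat\Lambda,\qquad
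\hat C=\hat\Lambda\hat P^{-1/2},\qquad
\hat\Xi=\hat Q_{11}^{-1}\hat Q_{12},\qquad
\hat B=[-\hat C^\top\hat\Xi^\top\;\;\hat C^\top]. \tag{2}
$$

By construction, $\hat C^\top\hat S\hat C=I$. The semi-orthogonalized regressors are $X_2^*=X_2\hat C$, and the two ingredients of WALS are

$$
\hat\beta_{1\mathrm{narrow}}=(X_1^\top X_1)^{-1}X_1^\top y,\qquad
\hat\beta_2=\frac{X_2^{*\top}M_1y}{N}.
$$

For $w\in\mathcal H=[0,1]^{k_2}$ and $W=\operatorname{Diag}(w)$, the WALS estimator is

$$
\hat\beta_1(w)=\hat\beta_{1\mathrm{narrow}}-\hat\Xi\hat CW\hat\beta_2,
$$

and the focused WALS estimator is $\mu(\hat\beta_1(w))$. Yin (2026) writes $\hat\beta_{1\mathrm{WALS}}$ and $\tilde W$ for our $\hat\beta_1(w)$ and $W$. The vector of ones, $w=\iota$, gives the full model.

Put $T_N=\sqrt N(\hat\beta_{1\mathrm{narrow}}-\beta_1)$ and $Z_N=\sqrt N\hat\beta_2$. The definition of the estimator then reads

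$$
\sqrt N\,(\hat\beta_1(w)-\beta_1)=T_N-\hat\Xi\hat CWZ_N. \tag{3}
$$

It is therefore enough to find the limit of $(T_N,Z_N)$, which does not involve $w$.

## 4 The Asymptotic Risk of Focused WALS

We work under the three assumptions of Yin (2026).

**Assumption 1** (Local-to-zero coefficients). $\beta_2=\delta/\sqrt N$.

**Assumption 2** (Convergence of moments). $\hat Q\xrightarrow{p}Q$.

**Assumption 3** (Asymptotic normality). $R_N\xrightarrow{d}R\sim\mathrm N(0,\Omega)$.

The matrix $Q$ is understood to be positive definite, as it must be for the inverses in the original statements to exist. Hence $\hat Q$ is positive definite with probability tending to one, and all sample identities are asserted on that event. The matrix $\Omega$ is unrestricted and may be singular.

Since $\hat S=\hat Q_{22}-\hat Q_{21}\hat Q_{11}^{-1}\hat Q_{12}$, each matrix in (2) is a continuous function of the positive definite matrix $\hat Q$. Dropping the hat denotes its value at $Q$, which is its probability limit. Define the jointly normal vectors

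$$
T=\Xi\delta+Q_{11}^{-1}H^\top R,\qquad Z=C^{-1}\delta+BR. \tag{4}
$$

### 4.1 Asymptotic Mean Squared Error

**Theorem 1.** *Let Assumptions 1–3 hold and let $w$ be non-stochastic. Then, jointly,*

$$
\begin{aligned}
\sqrt N\,(\hat\beta_1(w)-\beta_1)&\xrightarrow{d}R_{\beta_1}(w)\equiv\Xi C(I-W)C^{-1}\delta+\Psi R,\\
\sqrt N\,\hat\beta_2&\xrightarrow{d}C^{-1}\delta+BR,
\end{aligned}
$$

*where $\Psi=[\,Q_{11}^{-1}+\Xi CWC^\top\Xi^\top\;\;\;-\Xi CWC^\top\,]$. Moreover,*

$$
R_{\beta_1}(w)=T-\Xi CWZ\sim\mathrm N\big(\Xi C(I-W)C^{-1}\delta,\;\Psi\Omega\Psi^\top\big).
$$

The form $T-\Xi CWZ$ is the convenient one: it is the error of the narrow model minus a weighted estimate of that model's bias. To pass to the focused parameter, let $v=C^\top\Xi^\top D$ and $V=\operatorname{Diag}(v)$.

**Theorem 2.** *Under Assumptions 1–3, uniformly in $w\in\mathcal H$,*

$$
\sqrt N\,\{\mu(\hat\beta_1(w))-\mu(\beta_1)\}=D^\top T_N-w^\top VZ_N+o_p(1). \tag{5}
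$$

*In particular, for non-stochastic $w$, the left side converges in distribution to*

$$
R_\mu(w)\equiv D^\top T-w^\top VZ=D^\top\Xi C(I-W)C^{-1}\delta+D^\top\Psi R.
$$

The AMSE is $\mathbb E\,R_\mu(w)^2$. From (4),

$$
\begin{aligned}
\sigma_0^2&\equiv\operatorname{Var}(D^\top T)=D^\top Q_{11}^{-1}\Omega_{11}Q_{11}^{-1}D,\\
\kappa&\equiv\operatorname{Cov}(Z,D^\top T)=B\Omega HQ_{11}^{-1}D,\\
\Sigma&\equiv\operatorname{Var}(Z)=B\Omega B^\top.
\end{aligned}
$$

Also $D^\top\Xi\delta=\iota^\top VC^{-1}\delta$. Adding the squared mean to the variance of a difference gives

$$
\mathrm{AMSE}(w)=\{(\iota-w)^\top VC^{-1}\delta\}^2+\sigma_0^2-2w^\top V\kappa+w^\top V\Sigma Vw. \tag{6}
$$

**Remark 1.** Equation (6) corrects Equation (14) of Yin (2026) in three places. The factor $\delta\delta^\top C$ there should be $\delta\delta^\top(C^{-1})^\top$. The term $D^\top Q_{11}^{-1}D$ should be $\sigma_0^2$. Finally, the term $2w^\top V\kappa$ should be subtracted rather than added. Theorems 1 and 2 of that paper are unaffected.

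### 4.2 Plug-in Focused WALS

Let $\hat\Omega$ be a symmetric consistent estimator of $\Omega$, which the plug-in construction presupposes. Let $\hat D$ be the gradient of $\mu$ at $\hat\beta_1(\iota)$; it is consistent by Theorem 1. Substituting $(\hat Q,\hat\Omega,\hat D)$ for $(Q,\Omega,D)$ yields consistent estimators $\hat v$, $\hat V$, $\hat\sigma_0^2$, $\hat\kappa$ and $\hat\Sigma$.

Yin (2026) estimates $\delta\delta^\top$ by the bias-corrected matrix $\hat C(Z_NZ_N^\top-\hat\Sigma)\hat C^\top$. In (6), the correction contributes $-(\iota-w)^\top\hat V\hat\Sigma\hat V(\iota-w)$, whose quadratic part cancels the last term. What remains is

$$
\widehat{\mathrm{AMSE}}(w)=\{\hat a^\top(\iota-w)\}^2+2\hat g^\top w+\hat\sigma_0^2-\hat v^\top\hat\Sigma\hat v, \tag{7}
$$

where $\hat a=\hat VZ_N$ and $\hat g=\hat V(\hat\Sigma\hat v-\hat\kappa)$. The limiting criterion is

$$
\mathrm{AMSE}^*(w)=\{a^\top(\iota-w)\}^2+2g^\top w+\sigma_0^2-v^\top\Sigma v, \tag{8}
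$$

where $a=VZ$ and $g=V(\Sigma v-\kappa)$.

The Hessian of (8) has rank at most one, so convexity alone does not make the minimizer unique. However, (8) is strictly convex in the scalar $a^\top w$, and $R_\mu(w)=D^\top T-a^\top w$ depends on the weights only through this scalar. This gives part (a) of the next theorem.

**Theorem 3.** *Let Assumptions 1–3 hold, let $\hat\Omega\xrightarrow{p}\Omega$, and let $\hat w$ be any measurable minimizer of (7) over $\mathcal H$.*

*(a) All minimizers $w^*$ of (8) over $\mathcal H$ give the same value of $R_\mu(w^*)$, and*

$$
\sqrt N\,\{\mu(\hat\beta_1(\hat w))-\mu(\beta_1)\}\xrightarrow{d}R_\mu(w^*).
$$

*(b) If $w^*$ is almost surely unique, then, jointly with (a),*

$$
\hat w\xrightarrow{d}w^*,\qquad \sqrt N\,(\hat\beta_1(\hat w)-\beta_1)\xrightarrow{d}R_{\beta_1}(w^*).
$$

**Remark 2.** The last line of Theorem 3 in Yin (2026) has the coefficient vector on the left and the scalar $R_\mu$ on the right. Parts (a) and (b) cover both possible readings.

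That theorem also presupposes uniqueness by writing $w^*=\arg\min$, and without uniqueness the weights need not converge. For example, let the two regressors be $d_i$ and $1-d_i$, with $d_i$ independent Bernoulli$(1/2)$ variables. Then $\hat\Xi=0$, the criterion is constant, and $\hat w$ may alternate between $0$ and $1$ as $N$ grows.

**Remark 3.** The original conclusions do not rely on the corrections in Remark 1. Replace (7) by any quadratic polynomial in $w$ whose coefficients converge in distribution jointly with $(T_N,Z_N)$, and replace (8) by its limit. If the limiting minimizer is almost surely unique, all three convergences in Theorem 3 still hold. This covers the sample criterion exactly as printed in Equation (19) of Yin (2026). In forming its limit, the matrix $\hat\delta\hat\delta^\top=\hat CZ_NZ_N^\top\hat C^\top$ is replaced by $CZZ^\top C^\top$.

### 4.3 Comparison with Earlier Proofs

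The proof in Yin (2026) is elementary, but it requires three matrix computations. It first expands $\hat\beta_2$ through the entries of $M_1$. It then inserts the result into the weighted estimator and regroups the products. For the AMSE, it multiplies out $\Psi\Omega\Psi^\top$ over the four blocks of $\Omega$ and reassembles the terms. Here the single regression (A1) below replaces the first two computations, and the variance of a difference replaces the third. The regression also explains the matrices in the theorem: $\hat B^\top$ maps $X$ to its orthogonalized auxiliary block, and $\Psi$ is the coefficient of $R$ in $T-\Xi CWZ$.

Writing a limit as a narrow-model term plus a linear function of one normal vector is an idea of Hjort and Claeskens (2003); see also Equation 6 of Claeskens and Hjort (2026). Their likelihood theory makes the two terms independent, whereas a general $\Omega$ allows $\kappa\neq0$. Liu (2015) allows a general $\Omega$ and proceeds through the individual sub-models and their covariances. We invoke neither result, and we need no sub-models, selection matrices or partitioned inverse.

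Charkhi et al. (2016) studied the non-uniqueness of minimum-MSE weights, and its effect on predictions, for weights constrained only to sum to one. The midpoint argument behind Theorem 3(a) is the one that shows that lasso fitted values are unique (Tibshirani 2013, Lemma 1). In place of the argmax theorem we use Lemma A.1, a version of the compactness argument in the maximum theorem of Berge (1963), and we prove it in full.

## 5 Concluding Remarks

The limit theory of focused WALS rests on one regression with orthogonal blocks. That regression yields the joint limit of the narrow estimator and the transformed auxiliary coefficients, from which the fixed-weight distribution and its risk follow directly. For estimated weights, the plug-in criterion determines the one linear combination of the weights on which the focused limit depends. The limiting distribution of the focused estimator is therefore the same however ties between minimizers are broken.

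## Appendix A

We use two textbook facts about random vectors (van der Vaart 1998, Chapter 2). First, a sequence that converges in distribution is $O_p(1)$. Second, if $\xi_N\xrightarrow{d}\xi$ and $\eta_N\xrightarrow{p}c$ for a constant $c$, then $\phi(\xi_N,\eta_N)\xrightarrow{d}\phi(\xi,c)$ for every Borel map $\phi$ that is almost surely continuous at $(\xi,c)$. We call the second fact continuous mapping.

**Proof of Theorem 1.** Put $U=M_1X_2^*=(X_2-X_1\hat\Xi)\hat C=X\hat B^\top$. Then $X_1^\top U=0$ and $U^\top U=N\hat C^\top\hat S\hat C=NI$. Since $X_2=X_1\hat\Xi+U\hat C^{-1}$, Assumption 1 turns (1) into

$$
\sqrt N\,(y-X_1\beta_1)=X_1\,\hat\Xi\delta+U\,\hat C^{-1}\delta+\sqrt N\,\epsilon. \tag{A1}
$$

Regress on each of the two orthogonal blocks, that is, multiply (A1) by $(X_1^\top X_1)^{-1}X_1^\top$ and by $U^\top/N$. This gives

$$
T_N=\hat\Xi\delta+\hat Q_{11}^{-1}H^\top R_N,\qquad Z_N=\hat C^{-1}\delta+\hat BR_N.
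$$

These are the formulas (4) with $(\hat Q,R_N)$ in place of $(Q,R)$. By Assumptions 2 and 3 and continuous mapping, $(T_N,Z_N)\xrightarrow{d}(T,Z)$, and (3) converges jointly with them to $T-\Xi CWZ$. In this limit, the coefficient of $\delta$ is $\Xi C(I-W)C^{-1}$ and the coefficient of $R\sim\mathrm N(0,\Omega)$ is $Q_{11}^{-1}H^\top-\Xi CWB=\Psi$. ∎

**Proof of Theorem 2.** The set $\mathcal H$ is bounded and $(T_N,Z_N)=O_p(1)$. Hence (3) gives, uniformly in $w$,

$$
\sqrt N\,(\hat\beta_1(w)-\beta_1)=T_N-\Xi CWZ_N+o_p(1)=O_p(1). \tag{A2}
$$

Insert $e=\hat\beta_1(w)-\beta_1$ into $\mu(\beta_1+e)-\mu(\beta_1)=D^\top e+o(\|e\|)$. By (A2), the remainder is $o_p(N^{-1/2})$ uniformly in $w$. Since $D^\top\Xi CW=v^\top W=w^\top V$, we obtain (5). For fixed $w$, its limit is $D^\top T-w^\top VZ=D^\top R_{\beta_1}(w)$. ∎

This completes the proof of the main result. Estimated weights require one further step.

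**Lemma A.1.** *Let $f:\mathbb R^d\times\mathcal H\to\mathbb R$ and $h:\mathbb R^d\times\mathcal H\to\mathbb R^m$ be continuous, and let $\mathcal M(x)$ be the set of minimizers of $f(x,\cdot)$. Suppose that $\xi_N\xrightarrow{d}\xi$ and that $w_N$ is a random vector in $\mathcal M(\xi_N)$. If $h(\xi,\cdot)$ almost surely takes a single value $h^*$ on $\mathcal M(\xi)$, then $h(\xi_N,w_N)\xrightarrow{d}h^*$.*

**Proof.** Let $h^-(x)$ and $h^+(x)$ be the coordinatewise minimum and maximum of $h(x,\cdot)$ on the nonempty compact set $\mathcal M(x)$.

Suppose that $x_n\to x$ and $u_n\in\mathcal M(x_n)$. Passing to the limit in $f(x_n,u_n)\le f(x_n,w)$ shows that every limit point of $(u_n)$ lies in $\mathcal M(x)$. Apply this to points $u_n$ that attain a given coordinate of $h^-(x_n)$ or $h^+(x_n)$. Since $\mathcal H$ is compact, we get, coordinatewise,

$$
h^-(x)\le\liminf h^-(x_n)\le\limsup h^+(x_n)\le h^+(x).
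$$

Thus the coordinates of $h^-$ and $h^+$ are semicontinuous, hence Borel, and both maps are continuous wherever they agree. They agree at $\xi$ almost surely. Continuous mapping therefore gives $h^-(\xi_N)\xrightarrow{d}h^*$ and $h^+(\xi_N)-h^-(\xi_N)\xrightarrow{p}0$. The claim follows because $h^-(\xi_N)\le h(\xi_N,w_N)\le h^+(\xi_N)$. ∎

**Proof of Theorem 3 and Remark 3.** Let $w$ and $w'$ both minimize (8). The value of (8) at their midpoint equals the minimum less $\{a^\top(w-w')\}^2/4$. Hence

$$
a^\top w=a^\top w', \tag{A3}
$$

and so $R_\mu(w)=R_\mu(w')$.

By continuous mapping, $\xi_N=(T_N,Z_N,\hat a,\hat g)\xrightarrow{d}\xi=(T,Z,a,g)$. Apply Lemma A.1 with $w_N=\hat w$ and

$$
f(\xi,w)=\{a^\top(\iota-w)\}^2+2g^\top w,\qquad h(\xi,w)=D^\top T-w^\top VZ.
$$

Because (5) is uniform in $w$, it holds at $\hat w$, and part (a) follows.

If the minimizer is almost surely unique, every continuous $h$ satisfies the hypothesis of the lemma. Append the coordinates $w$ and $T-\Xi CWZ$ to $h$ and use (A2) to obtain part (b).

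This last argument does not use the form of $f$. For Remark 3, let $\xi_N$ consist of $T_N$, $Z_N$ and the coefficients of the quadratic criterion, and let $f$ be the polynomial with those coefficients. ∎

## Appendix B

The following proposition makes the hypothesis of Theorem 3(b) explicit.

**Proposition B.1.** *Let $\Omega$ be positive definite. The minimizer of (8) over $\mathcal H$ is almost surely unique if and only if no coordinate of $v$ is zero and at most one coordinate of $g$ is zero.*

**Proof.** If $v_j=0$, then $a_j=g_j=0$ and (8) does not depend on $w_j$. Assume from now on that no $v_j$ is zero. Since $B$ has full row rank, $a=VZ$ then has an everywhere positive density.

Suppose that at most one $g_j$ is zero. Almost surely, all $a_j$ are nonzero and $a_jg_l\ne a_lg_j$ for all $j\ne l$. By (A3), two distinct minimizers would differ in at least two coordinates, say $j$ and $l$. Their midpoint $\bar w$ would be a minimizer with $\bar w_j,\bar w_l\in(0,1)$. The two corresponding partial derivatives would vanish, giving $g_j=sa_j$ and $g_l=sa_l$ with $s=a^\top(\iota-\bar w)$. Then $a_jg_l=a_lg_j$, a contradiction.

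Suppose instead that two coordinates vanish, say $g_1=g_2=0$. Fix the other coordinates of $w$ so as to minimize $g^\top w$, and put $c=\sum_{j\ge3}a_j(1-w_j)$. With positive probability, $a_1>|c|$ and $a_2<-|c|$. On this event, $a^\top(\iota-w)$ is positive at $(w_1,w_2)=(0,1)$ and negative at $(1,0)$. It therefore vanishes on a segment through the interior of the unit square. Every point of this segment minimizes both non-constant terms of (8), so the minimizer is not unique. ∎
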